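# SignedPull: Negative Weights Make Near-Oracle Personalized Aggregation Subquadratic for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

In personalized decentralized federated learning, each of $N$ clients looks for $K$ useful peers and averages their $d$-dimensional models. Semantic overlays aim to match a centralized oracle for this step without exhaustive search. We show that, in the worst case, whether this is possible depends on the *signs* of the aggregation weights. Under randomized SETH, no algorithm with nonnegative weights matches the best $K$-peer average to every fixed accuracy with total work $O(N(N/K)^{1-\beta})$, for any fixed $\beta>0$ and $K=\lfloor N^\zeta\rfloor$ with $0\le\zeta<1$. We present *SignedPull*, which may also subtract a peer's model. For bounded models and smooth convex losses, on a static and reliable hypercube overlay, it brings every client within $\varepsilon$ of its best $K$-peer average with high probability. Each client needs $\mathrm{poly}(1/\varepsilon)$ pulls and gradient evaluations. Up to polylogarithmic and $\mathrm{poly}(1/\varepsilon)$ factors, it communicates $d+(N/K)^{0.491}$ words and performs $d+(N/K)^{0.582}$ further operations. No cluster structure or recall level is assumed. The protocol uses fast matrix multiplication and its polynomial in $1/\varepsilon$ has high degree, so the result is asymptotic.

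Additional Key Words and Phrases: personalized federated learning, collaborator discovery, overlay networks, fine-grained complexity

## 1 Introduction

A client in personalized decentralized federated learning (PDFL) must decide whose models to use. SemanticDFL, by Dogani et al. [12], treats this as a search problem. Clients publish short signatures, an overlay routes queries through prototypes of those signatures, and each client averages its Top-$K$ matches. On up to 400 peers, its accuracy is close to that of an oracle that scores all pairs. Its analysis, however, takes the recall of the search as an assumption. This leaves the underlying question open: *can every client obtain oracle-quality aggregation, for arbitrary heterogeneous models, at a cost polynomially below exhaustive search?*

**Challenges.** There are three obstacles.

- *Accurate retrieval is hard.* Under the Strong Exponential Time Hypothesis (SETH), the exponent of $(1+\varepsilon)$-approximate closest pair tends to 2 as $\varepsilon\to0$ [21].
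- *Rendezvous is expensive.* For every query to meet every signature at some peer, some peer must receive $\Omega(\sqrt N)$ of them. Hashing barely helps when useful peers are only weakly correlated.
- *Real models are correlated.* Fast algorithms for finding weak correlations [3, 16, 23] need most pairs to be nearly orthogonal. Jointly trained models need not be.

**Our Proposal.** SignedPull never identifies the best peers. It has three components.

i) *Gradient queries.* A client asks for a model correlated with its current loss gradient.

ii) *Signed pulls.* It accepts either sign of correlation, and adds or subtracts a small multiple of that model. A peer far weaker than the best still reduces the loss.

iii) *Prototype search.* Because such weak answers suffice, all clients can search together by multiplying matrices of group prototypes.

**Our Contribution.** To our knowledge, this is the first oracle guarantee for personalized aggregation of arbitrary bounded models whose total work has an exponent below 2 that does not depend on the accuracy.

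**Our Findings.**

- **Oracle quality (Theorem 1).** For bounded models and smooth convex losses on a static overlay, every client comes within $\varepsilon$ of its best $K$-peer average. The number of pulls is independent of $N$ and $K$. Search has per-client exponents $0.491$ for traffic and $0.582$ for work in $N/K$. For nonconvex losses we obtain a first-order guarantee.
- **Negative weights are necessary (Theorem 2, Appendix A).** Under randomized SETH, for $K=\lfloor N^\zeta\rfloor$ with $\zeta<1$, the per-client work exponent of nonnegative aggregation tends to 1 as $\varepsilon\to0$. This holds even for quadratic losses and with a server.
- **Generalization (Corollary 1).** For smooth Lipschitz generalized linear losses with sub-Gaussian features and enough held-out data, the guarantee holds for population risk.

## 2 Background and Related Work

### 2.1 Preliminaries

We study one aggregation step. Client $j$ holds $x_j\in\mathbb R^d$, its trained model measured from a shared initialization. Client $i$ has a loss $F_i$, such as a validation loss, and outputs a sparse combination $m_i=\sum_jw_{ij}x_j$. Minimizing a validation loss over all of $\mathbb R^d$ can overfit. Sparsity in the peers' models prevents this (Section 5.1).

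For $1\le K\le N$, the oracle may choose any point of

$$
U_{i,K}=\Big\{v_0x_i+\sum_{j=1}^Nv_jx_j:\ |v_0|+\sum_{j=1}^N|v_j|\le1,\ \ \sum_{j=1}^Nv_j^2\le\frac1K\Big\}.
$$

This set contains every mixture of the client's own model with the uniform average of $K$ or more peers, however they are selected. The set $U_{i,1}$ contains all convex combinations, including every softmax-weighted Top-$K$ update.

We write $\omega$ for the matrix multiplication exponent in characteristic zero. It satisfies $\omega<2.372$ [4].

### 2.2 Related Work

**Collaborator selection.** Even et al. [13] and Fermanian et al. [14] study the statistical quality of collaboration weights. DPFL [17] selects collaborators greedily under a budget, and SemanticDFL [12] retrieves them through an overlay. Our question concerns the worst-case cost of finding good weights for all clients.

**Correlation search.** Valiant [23] gave a subquadratic algorithm for the *light bulb problem* of finding one weakly correlated pair among random vectors. Karppa, Kaski and Kohonen [16] reached exponent $2\omega/3$; see also Alman [3]. We use their correlation amplification, signed group sums and Cartesian-product features. Beyond random inputs, the running times in [16, 23] grow with the number of correlated pairs.

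Ahle et al. [1] identified the contrast behind our dichotomy. Inner product join is conditionally hard when the sign matters, while these algebraic methods help with absolute values and a large approximation gap. Our lower bound is a reduction from Rubinstein's theorem [21].

**Greedy approximation.** Our outer loop is a form of weak matching pursuit [22]. Agnostic boosting [15] likewise turns weak correlations into an additive guarantee by leaving the comparison class. Dhillon et al. [11] accelerate greedy descent with nearest-neighbor search. Our search also borrows the removal of answered queries from [24] and a sampling argument in the style of Clarkson [10].

**Beyond state-of-the-art.** We give a correlation search with no restriction on the number of correlated pairs, and distribute it with traffic below $\sqrt N$ per peer. We then show that its weak answers suffice to match the aggregation oracle.

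*Table 1. Per-client exponents of $N$ for $K=1$, as the fixed accuracy or correlation tends to zero.*

| Approach | Task and inputs | Work | Traffic |
|---|---|---|---|
| Exhaustive rendezvous | All comparisons, arbitrary inputs | 1 | 1/2 |
| Polynomial method [2] | Closest pair, arbitrary inputs | → 1 | – |
| Light bulb algorithms [3, 16] | Planted pair, random background | 0.582 | – |
| Nonnegative weights, under SETH (Theorem 2) | Oracle aggregation, arbitrary bounded models | → 1 | – |
| **SignedPull** | Oracle aggregation, arbitrary bounded models | **0.582** | **0.491** |

### 2.3 Assumptions

*Network model.* Clients are honest, rounds are synchronous, and links are reliable. The overlay is a fixed hypercube with $N'$ nodes, where $N'$ is the least power of 8 that is at least $N$. Each client hosts at most eight nodes.

*Cost model.* Traffic counts words sent and received, including relayed words. A word is a real coordinate or an $O(\log(N/\varepsilon))$-bit integer. Arithmetic, square roots and random draws have unit cost. Signatures and prototypes use integers only. Gradient evaluations are counted separately.

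### 2.4 Scope and Limitations

Both theorems concern an aggregation step, not an entire training run. We do not treat churn, privacy or malicious peers, and we report no experiments. We do not prove that our exponents are optimal.

## 3 SignedPull

### 3.1 Design Overview

Fix integers $H\ge3$ and $h\ge1$, and a large constant $c=c(H,h)$. For $\varepsilon\in(0,1/2]$, set

$$
\delta=\varepsilon/3,\qquad \tau=(\delta/2)^{H^h},\qquad \alpha=\tau/2,\qquad \Lambda=\lceil c\ln(N/\varepsilon)\rceil .
$$

Let $M$ be the smaller of $N'$ and the least power of 8 that is at least $N\Lambda/(\delta^2K)$. Partition the overlay into subcubes of $M$ nodes, called *cohorts*.

**Algorithm 1 (SignedPull).** Every client starts from $m_i=0$ and runs $T=\lceil(\delta\alpha)^{-2}\rceil+1$ phases. Each phase uses fresh randomness.

1. Client $i$ forms the *query* $q_i=\nabla F_i(m_i)$.
2. Each node takes as its *key* the model of an independent, uniformly random client. If $M=N'$, the keys are instead all $N$ models, padded with repetitions. Only signatures of keys are fetched.
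3. Each cohort runs $\mathrm{Search}_h(\delta/2)$, which gives client $i$ a peer $j$ or the answer $\bot$. If $|\langle q_i,x_i\rangle|>\delta$, the client replaces this answer by $j=i$.
4. If $\langle q_i,m_i\rangle>\delta$, the client *shrinks*: $m_i\leftarrow(1-\delta\alpha^2)m_i$.
5. Otherwise, if it has a peer $j$, it pulls $x_j$. If $|\langle q_i,x_j\rangle|\ge\alpha$, it *steps*:
$$m_i\leftarrow m_i-\alpha\,\mathrm{sign}(\langle q_i,x_j\rangle)\,x_j .$$
6. A client that neither shrinks nor steps outputs $m_i$. It issues no more queries but continues to serve the others.

### 3.2 Compact Signatures

Queries and keys lie in the unit ball (Assumption 1 and Lemma 5). Extend them to unit vectors

$$
\bar q=(q,\sqrt{1-\|q\|^2},0),\qquad \bar x=(x,0,\sqrt{1-\|x\|^2}),
$$

so that $\langle\bar q,\bar x\rangle=\langle q,x\rangle$. One node draws and broadcasts $P=\lceil2\Lambda/\alpha^2\rceil$ standard Gaussian vectors. A signature records the signs of the inner products with these vectors [9].

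Within a cohort, write $a_i,b_j\in\{\pm1\}^P$ for the signatures of query $i$ and key $j$, and put $s_{ij}=\langle a_i,b_j\rangle/P$.

### 3.3 Prototype Creation

Consider a search on $M=g^3$ queries and keys with threshold $\eta\in(0,1/2]$. Split the queries into $g^2$ *groups* and the keys into $g^2$ *blocks*. Each has $g$ members and occupies a subcube.

Let $p$ be the least integer with $\eta^p\le M^{-1/H}/8$, and set

$$
\theta=\eta^p,\qquad \kappa=\theta/\sqrt{2^{H+3}g}.
$$

Let $r$ be the least multiple of $g$ with $r\ge8\Lambda/\kappa^2$. Draw and broadcast $2r$ independent uniform tuples in $[P]^p$. Each tuple defines one feature of a signature: the product of the indexed bits. The first $r$ features form $\phi(a)\in\{\pm1\}^r$ and the others form $\psi(a)$. Define

$$
k_{ij}=\frac{\langle\phi(a_i),\phi(b_j)\rangle}{r}\cdot\frac{\langle\psi(a_i),\psi(b_j)\rangle}{r},
\qquad
\mu(A,B)=\sum_{i\in A,\,j\in B}k_{ij}^2 .
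$$

We call $\mu(A,B)$ the *mass* between a subset $A$ of a group and a block $B$. To estimate it, draw independent uniform signs $\sigma_i,\xi_j$ and form the $r\times r$ *prototypes*

$$
X_A=\sum_{i\in A}\sigma_i\phi(a_i)\psi(a_i)^\top,\qquad
Y_B=\sum_{j\in B}\xi_j\phi(b_j)\psi(b_j)^\top .
$$

Their entrywise inner product satisfies

$$
Z(A,B):=\langle X_A,Y_B\rangle/r^2=\sum_{i\in A,\,j\in B}\sigma_i\xi_jk_{ij}. \tag{1}
$$

One matrix product gives (1) for all groups and blocks. The estimate $\hat\mu(A,B)$ is a median of means of $Z(A,B)^2$ over $O(\Lambda)$ independent draws of the signs.

### 3.4 Prototype-Based Search

**Algorithm 2 ($\mathrm{Search}_h(\eta)$).** If $h=0$, compare all pairs and give each query a key with $|s_{ij}|\ge\eta$ if one exists.

If $h\ge1$, draw the features once and put $\mu_t=4^tg^2\kappa^4$. For levels $t=1,\dots,H$, each group does the following, where $A$ is its set of unanswered queries.

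1. Compute fresh estimates $\hat\mu(A,B)$ for all blocks $B$.
2. Sample each block independently with probability $f_t=g^{2(t/H-1)}$. *Flag* the sampled blocks with $\hat\mu(A,B)>\mu_t/2$.
3. Distribute the flagged blocks evenly among the group's $g$ nodes.
4. For each assigned block $B$, a node fetches the signatures of $A$ and $B$ and simulates $\mathrm{Search}_{h-1}(\eta^H)$ on them locally. Each query that receives a key keeps one as its answer.

Queries still unanswered at the end receive $\bot$. Recursive instances are padded to a power of 8 with repeated keys and absent queries.

## 4 Theoretical Analysis

### 4.1 Setup and assumptions

**Assumption 1 (Bounded models).** $\|x_j\|\le1$ for all $j$.

**Assumption 2 (Smoothness).** Each $F_i:\mathbb R^d\to[0,\infty)$ has a 1-Lipschitz gradient, and $F_i(0)\le1/2$.

The constants fix the units. With radius $R$, smoothness $L$ and $F_i(0)\le LR^2/2$, the error $\varepsilon$ becomes $\varepsilon LR^2$.

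Each elementary event called *likely* below fails with probability $O(e^{-\Lambda})$, conditionally on earlier draws. An execution involves $\mathrm{poly}(N/\varepsilon)$ such events. For large $c$, they all hold with probability at least $1-1/N$. The notation $\tilde O$ hides constants and powers of $\log(Nd/\varepsilon)$ that depend only on the fixed parameters.

### 4.2 Search with arbitrarily many correlated pairs

**Lemma 1 (Signatures).** *It is likely that $|s_{ij}|\ge\tau$ implies $|\langle q_i,x_j\rangle|\ge\alpha$, and that $|s_{ij}|<\delta/2$ implies $|\langle q_i,x_j\rangle|\le\delta$.*

*Proof.* Put $z=\langle q_i,x_j\rangle$. A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. Hence $\mathbb Es_{ij}=\frac2\pi\arcsin z$, whose absolute value lies in $[\frac2\pi|z|,|z|]$. By Hoeffding's inequality, $|s_{ij}-\mathbb Es_{ij}|\le\alpha$ except with probability $2e^{-\Lambda}$. The first claim follows from $\tau=2\alpha$. The second follows from $\frac2\pi\delta-\alpha\ge\delta/2$, which holds because $\alpha\le\delta/8$. □

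**Lemma 2 (Amplification).** *It is likely that $|s_{ij}|\ge\eta$ implies $k_{ij}^2>\mu_H$, and that $|s_{ij}|<\eta^H$ implies $k_{ij}^2\le\mu_0/g^2$.*

*Proof.* Each factor of $k_{ij}$ averages $r$ independent signs with mean $s_{ij}^p$. It is within $\kappa/2$ of that mean except with probability $2e^{-r\kappa^2/8}\le2e^{-\Lambda}$.

If $|s_{ij}|\ge\eta$, both factors have absolute value at least $\theta/2$. Thus $k_{ij}^2\ge\theta^4/16>\theta^4/64=\mu_H$.

If $|s_{ij}|<\eta^H$, then, using $H\ge3$,

$$
|s_{ij}|^p\le\theta^H\le\theta\,8^{-(H-1)}M^{-(H-1)/H}\le\theta\,2^{-(H+5)/2}g^{-1/2}=\kappa/2 .
$$

Both factors are then at most $\kappa$ in absolute value, so $k_{ij}^2\le\kappa^4=\mu_0/g^2$. □

**Lemma 3 (Mass estimates).** *It is likely that $\mu/2\le\hat\mu\le3\mu/2$.*

*Proof.* This is the second-moment estimator of [5]. By (1), $\mathbb EZ^2=\mu$. Put $y_j=\sum_i\sigma_ik_{ij}$. The fourth moment of a weighted sum of independent signs is at most three times its squared variance. Applying this twice, with Cauchy–Schwarz in between, gives

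$$
\mathbb EZ^4\le3\sum_{j,j'}\mathbb E[y_j^2y_{j'}^2]\le9\sum_{j,j'}\mathbb Ey_j^2\,\mathbb Ey_{j'}^2=9\mu^2 .
$$

By Chebyshev's inequality, the mean of 128 copies of $Z^2$ is within $\mu/2$ of $\mu$ with probability at least $3/4$. The median of $O(\Lambda)$ such means fails with probability at most $e^{-\Lambda}$. □

The next lemma replaces the usual promise that few pairs are correlated. A query with many correlated keys either is answered early or contributes too little mass to cause many flags.

**Lemma 4 (Correctness and few flags).** *On likely events, $\mathrm{Search}_h(\eta)$ has the following properties for arbitrary signatures.*

*(i) Every returned key satisfies $|s_{ij}|\ge\eta^{H^h}$. A query receives $\bot$ only if $|s_{ij}|<\eta$ for all keys.*

*(ii) If $h\ge1$, each group flags at most $4(g+\Lambda)M^{1/H}$ blocks per level.*

*Proof.* We use induction on $h$, the case $h=0$ being immediate. Returned keys come from recursive calls, so $|s_{ij}|\ge(\eta^H)^{H^{h-1}}=\eta^{H^h}$.

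Condition on the features and fix a group. Let $S_t$ be its sample at level $t$, and let $A_t$ be its unanswered queries after that level. We claim that

$$
\mu(A_t,B)\le\mu_t\qquad\text{for every }B\in S_t. \tag{2}
$$

If $B$ is not flagged, then $\mu(A_t,B)\le\mu(A_{t-1},B)\le2\hat\mu(A_{t-1},B)\le\mu_t$. If $B$ is flagged, every query in $A_t$ received $\bot$ in the call on $B$. All pairs in $A_t\times B$ then have $|s_{ij}|<\eta^H$, and Lemma 2 gives $\mu(A_t,B)\le\mu_0$. This proves (2).

Since $f_H=1$, every block has $\mu(A_H,B)\le\mu_H$. By Lemma 2, no query in $A_H$ has a key with $|s_{ij}|\ge\eta$. This proves (i).

For (ii), define $W_t(A)=\{B:\mu(A,B)>\mu_t\}$ for each subset $A$ of the group. If $|W_t(A)|\ge(g+\Lambda)/f_t$, then $S_t$ misses $W_t(A)$ with probability at most $e^{-g-\Lambda}$. There are at most $2^g$ subsets, so it is likely that $S_t$ meets all such sets. By (2), $S_t$ misses $W_t(A_t)$. Therefore

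$$
|W_t(A_t)|<(g+\Lambda)/f_t .
$$

A block flagged at level $t+1$ has $\mu(A_t,B)\ge\frac23\hat\mu(A_t,B)>\mu_{t+1}/3>\mu_t$. It therefore lies in $S_{t+1}\cap W_t(A_t)$. The sample $S_{t+1}$ is independent of $A_t$, so this intersection has conditional mean at most

$$
(g+\Lambda)f_{t+1}/f_t\le(g+\Lambda)M^{1/H}.
$$

At level 1, the same bound holds for $\mathbb E|S_1|=g^{2/H}$. A sum of independent indicators with mean at most $b$ exceeds $4b$ with probability at most $e^{-b}$. This gives (ii). □

### 4.3 Control traffic, work, and latency

**Proposition 1 (Search cost).** *Fix $\omega_0>\omega$ and $h\ge1$. Put $\tau=\eta^{H^h}$ and*

$$
e_h=\max\{2\omega_0/3-1,\ (1+3^{-h})/2\}.
$$

*On likely events, $\mathrm{Search}_h(\eta)$ takes $\tilde O(1)$ rounds. Its traffic and work per node are, respectively,*

$$
\tilde O\big(P\tau^{-4}M^{4/3-2/\omega_0+4/H}\big)
\qquad\text{and}\qquad
\tilde O\big(P\tau^{-4}M^{e_h+4/H}\big).
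$$

*Proof.* We use the routing and multiplication primitives of Appendix B. Since $\theta>\eta M^{-1/H}/8$,

$$
\nu:=(r/g)^2=\tilde O(\eta^{-4}M^{4/H}).
$$

Receiving the tuples and computing the features cost $O(rp)=\tilde O(g\sqrt\nu)$ per node.

*Prototypes.* A prototype is the product of an $r\times g$ matrix and a $g\times r$ matrix. This amounts to $\nu$ square products of order $g$ on $g$ nodes. Per node, the traffic is $\tilde O(\nu g^{2-2/\omega_0})$ and the work is $\tilde O(\nu g^{\omega_0-1})$.

*Estimates.* The values (1) form the product of a $g^2\times r^2$ matrix and an $r^2\times g^2$ matrix. This amounts to $\nu$ square products of order $g^2$ on $g^3$ nodes. Per node, the traffic is $\tilde O(\nu g^{4-6/\omega_0})$ and the work is $\tilde O(\nu g^{2\omega_0-3})$. As $\omega_0>2$, these dominate the preceding costs, and they meet the stated bounds. The $\nu$ products run in parallel.

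*Flagged blocks.* Sorting distributes these blocks evenly. By Lemma 4, a node handles $\tilde O(M^{1/H})$ of them. Fetching signatures and reading the answers costs $\tilde O(PgM^{1/H})$.

The recursive calls need no further communication. The work bound also holds at depth zero, where $e_0\ge1$. By induction, each call takes total work $\tilde O(P\tau^{-4}g^{1+e_{h-1}+4/H})$.

It remains to check that $(1+e_{h-1})/3\le e_h$. If the second term defining $e_{h-1}$ is the larger, the left side equals $(1+3^{-h})/2$. Otherwise $e_h=e_{h-1}\ge1/2$, and the inequality again holds. Since $1/H+4/(3H)\le4/H$, the calls meet the work bound. □

### 4.4 Convergence to the oracle

**Lemma 5 (Descent).** *Under Assumptions 1–2, each client makes at most $\alpha^{-2}$ steps and stops within $T$ phases. Throughout, $\|q_i\|\le1$ and $\|m_i\|\le\|w_i\|_1\le1/\alpha$.*

*Proof.* By smoothness, a step lowers $F_i$ by at least $\alpha^2-\alpha^2/2=\alpha^2/2$.

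Suppose that all moves so far have lowered $F_i$. Since $0\le F_i(m_i)\le1/2$, there have been at most $\alpha^{-2}$ steps. Each adds at most $\alpha$ to $\|w_i\|_1$, and shrinking adds nothing. So $\|m_i\|\le\|w_i\|_1\le1/\alpha$. A shrink at this point lowers $F_i$ by at least

$$
\delta\alpha^2\cdot\delta-\tfrac12(\delta\alpha^2)^2\alpha^{-2}=\tfrac12\delta^2\alpha^2 .
$$

By induction, every move lowers $F_i$ by at least $\delta^2\alpha^2/2$, so there are at most $(\delta\alpha)^{-2}$ moves. Finally, $0\le F_i(m_i-q_i)\le F_i(m_i)-\|q_i\|^2/2$ gives $\|q_i\|\le1$. □

**Lemma 6 (Stopping certifies the oracle gap).** *On likely events, a client that stops satisfies $\langle q_i,m_i-u\rangle\le\varepsilon$ for every $u\in U_{i,K}$.*

*Proof.* By Lemmas 1 and 4, any returned peer passes the test in line 5. A stopping client therefore received $\bot$, and it has $\langle q_i,m_i\rangle\le\delta$ and $|\langle q_i,x_i\rangle|\le\delta$. By the same lemmas, its cohort has no key from

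$$
J=\{j\in[N]:|\langle q_i,x_j\rangle|>\delta\}.
$$

If $M=N'$, then $J$ is empty. Otherwise the keys were drawn after $q_i$ was fixed. They miss a given set of at least $\delta^2K$ clients with probability at most $e^{-M\delta^2K/N}\le e^{-\Lambda}$. So on likely events $|J|<\delta^2K$.

For $u=v_0x_i+\sum_jv_jx_j\in U_{i,K}$, Cauchy–Schwarz now gives

$$
|\langle q_i,u\rangle|\le\delta+\sum_{j\in J}|v_j|\le\delta+\sqrt{|J|/K}\le2\delta .
$$

Hence $\langle q_i,m_i-u\rangle\le3\delta=\varepsilon$. □

**Theorem 1 (Oracle aggregation below exhaustive search).** *For every $\gamma>0$ there are $H$, $h$ and $C$ with the following property. Suppose Assumptions 1–2 hold in the model of Section 2.3, and let $1\le K\le N$ and $\varepsilon\in(0,1/2]$. With probability at least $1-1/N$, SignedPull ends in $\tilde O(\varepsilon^{-C})$ rounds and every client $i$ satisfies (a)–(c).*

*(a) For all $u\in U_{i,K}$, $\langle\nabla F_i(m_i),m_i-u\rangle\le\varepsilon$. If $F_i$ is convex, then*

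$$
F_i(m_i)\le\min_{u\in U_{i,K}}F_i(u)+\varepsilon. \tag{3}
$$

*(b) Its numbers of pulls, gradient evaluations and nonzero weights are at most $\varepsilon^{-C}$, as is $\|w_i\|_1$.*

*(c) Its traffic and work are, respectively,*

$$
\tilde O\Big(\varepsilon^{-C}\big[d+(N/K)^{\frac43-\frac2\omega+\gamma}\big]\Big)
\quad\text{and}\quad
\tilde O\Big(\varepsilon^{-C}\big[d+(N/K)^{\max\{\frac{2\omega}3-1,\frac12\}+\gamma}\big]\Big).
$$

*Proof.* Part (a) is Lemma 6, together with $F_i(m_i)-F_i(u)\le\langle\nabla F_i(m_i),m_i-u\rangle$ in the convex case. Part (b) follows from Lemma 5, since $1/\alpha=\varepsilon^{-O(H^h)}$.

For (c), each phase broadcasts $P$ Gaussian vectors, computes and fetches signatures, and serves at most one pull per client. By Lemma 7, this costs $\tilde O(Pd)$ per node, even if all clients pull the same model. The remaining cost is that of Proposition 1, with $M=\tilde O(\varepsilon^{-2}N/K)$.

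Choose $H\ge\max\{3,8/\gamma\}$, $h$ with $3^{-h}\le\gamma$, and $\omega_0$ close enough to $\omega$. Multiplying by $T$ proves (c) with $C=O(H^h)$. □

**Remark 1 (Exponents).** Taking $\omega_0=2.372$, $h=2$ and $H$ large gives the exponents $0.491$ and $0.582$. With these values of $\omega_0$ and $h$, $C=O(H^2)$. A recent preprint states $\omega\le9/4$ [20], which would give $4/9+\gamma$ and $1/2+\gamma$. None of our proofs uses it.

**Remark 2 (Broad collaboration).** For $K=0.1N$, the default in [12], and fixed $\varepsilon$, each client pulls $O(1)$ models and has total traffic $\tilde O(d)$.

## 5 Evaluation on Statistical Models

### 5.1 Population risk

Suppose each client has $n$ i.i.d. held-out examples $(z,y)$ from its own distribution, independent of all the models. Assume that $\mathbb Ee^{\langle z,u\rangle}\le e^{\|u\|^2/2}$ for all $u$.

Let $\ell(\cdot,y)$ be nonnegative, convex and 1-Lipschitz, with a 1-Lipschitz derivative and $\ell(0,y)\le1$. The logistic loss is an example. Write $R_i(m)=\mathbb E\,\ell(\langle z,m\rangle,y)$ and $D=1+d/n$.

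**Corollary 1.** *Under these conditions and Assumption 1, there is $C'=C'(\gamma)$ such that the following holds. If $n\ge(D/\varepsilon)^{C'}\log N$, then with probability $1-O(1/N)$ every client obtains*

$$
R_i(m_i)\le\min_{u\in U_{i,K}}R_i(u)+\varepsilon .
$$

*The costs are those of Theorem 1, with $(D/\varepsilon)^{C'}$ in place of $\varepsilon^{-C}$.*

*Proof.* Condition on the models. With probability $1-O(N^{-2})$, a client's empirical second-moment matrix has norm $O(1+(d+\log N)/n)$ [25, Remark 5.40]. So for some $L=O(D)$ with $L\ge2$, the scaled empirical risks $F_i=\hat R_i/L$ all satisfy Assumption 2. Run SignedPull on them with accuracy $\varepsilon/(2L)$.

An output is determined by at most $T$ moves, each chosen from $2N+1$ possibilities. It therefore belongs to a set of at most $(2N+2)^T$ vectors of norm at most $1/\alpha$. This set does not depend on the held-out data. Add to it a minimizer $u_i^\star$ of $R_i$ over $U_{i,K}$ for each $i$.

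For a fixed $m$ in the set, the loss lies between $0$ and $1+|\langle z,m\rangle|$, so its sub-Gaussian norm is $O(1/\alpha)$. A union bound over the set and the clients gives

$$
|\hat R_i(m)-R_i(m)|=O\big(\alpha^{-1}\sqrt{T\log N/n}\big)\le\varepsilon/4
$$

for large $C'$. By (3), $\hat R_i(m_i)\le\hat R_i(u_i^\star)+\varepsilon/2$, and the claim follows. □

The corollary covers the high-dimensional regime in which $n$ is a small constant fraction of $d$. For example, suppose that $K$ unknown peers hold independent unbiased estimates of a minimizer of $R_i$. Since $R_i$ is 1-smooth, their average has expected excess risk at most $1/(2K)$. SignedPull comes within $\varepsilon$ of that average, whatever bounded models the other peers hold.

### 5.2 One planted collaborator

Let $a_1,\dots,a_N,b_1,\dots,b_N$ be uniform in $\{\pm1\}^d$. They are independent except for one uniformly random pair $(a_{i^\star},b_{j^\star})$, whose coordinate pairs are independent with correlation $\rho\in(0,1)$. Set $x_j=b_j/\sqrt d$, $c_i=a_i/\sqrt d$ and $F_i(m)=\frac12\|m-c_i\|^2$.

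A *rendezvous overlay* sends each vector to a subset of the $N$ peers. The subset depends only on that vector, its owner and shared coins. This class includes data-independent hashing overlays.

**Proposition 2.**

*(i) Suppose an algorithm satisfies (3) with $K=1$ and $\varepsilon=\rho^2/16$, and has $\|w_i\|_1\le B$ for some $B\ge1$. If $d\ge c'B^2\rho^{-4}\log N$ for a large absolute constant $c'$, then $w_{i^\star j^\star}\ne0$ with probability $1-O(1/N)$.*

*(ii) Suppose that, for every value of the coins, each peer of a rendezvous overlay receives at most $L$ vectors in expectation. If the planted pair meets at some peer with constant probability, then $L=\Omega(N^{(1-\rho)/2})$.*

*Proof.* (i) By Hoeffding's inequality, with the stated probability $\langle c_{i^\star},x_{j^\star}\rangle\ge\rho/2$ and all other $|\langle c_i,x_j\rangle|$ are below $\rho^2/(16B)$. The point $\frac\rho2x_{j^\star}$ improves on $F_{i^\star}(0)$ by at least $\rho^2/8$. Then (3) gives $\langle c_{i^\star},m_{i^\star}\rangle\ge\rho^2/16$. This is impossible if $w_{i^\star j^\star}=0$.

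(ii) We use a standard isoperimetric argument; compare [7]. Fix the coins and a peer. Let $p_i$ and $p'_j$ be the probabilities that $a_i$ and $b_j$ are sent there. By two-function hypercontractivity [19, Chapter 10], a planted pair $(i,j)$ meets there with probability at most $(p_ip'_j)^{1/(1+\rho)}$. Average over the pair using concavity, and sum over peers. The meeting probability is at most $N(L/N)^{2/(1+\rho)}$. □

For $\rho=0.01$ and $d$ a large multiple of $\log N$, SignedPull therefore finds the collaborator with traffic $\tilde O(N^{0.491})$ per peer. Every rendezvous overlay needs $\Omega(N^{0.495})$.

Part (i) also limits what further progress can look like. Achieving Theorem 1(a)–(b) for $K=1$ with polylogarithmic work per client would solve these light bulb instances in near-linear time.

## 6 Conclusion

For bounded models and smooth convex losses, clients can match the Top-$K$ oracle to any fixed accuracy without finding its neighbors. SignedPull does so with polynomially less work than exhaustive search and polynomially less traffic than exhaustive rendezvous. Under randomized SETH, nonnegative aggregation admits no such saving in work at all accuracies. The main open problems are a practical dependence on $\varepsilon$ and operation under churn.

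## A Lower Bound for Nonnegative Aggregation

Randomized SETH asserts that for every $\beta>0$ there is a $k$ such that $k$-SAT on $n$ variables has no bounded-error algorithm running in time $O(2^{(1-\beta)n})$. We use the following consequence.

**Fact (Rubinstein [21, Theorem 4.1 and its proof]).** *Assume randomized SETH. For every $\beta'>0$ there is a constant $\Delta\in(0,1]$ such that no $O(N^{2-\beta'})$-time bounded-error algorithm solves the following problem. Given unit vectors $a_1,\dots,a_N,b_1,\dots,b_N$ of dimension $O(\log N)$ and a threshold $t_0\in[-1,1]$, distinguish between:*

- *YES: some pair has $\langle a_i,b_j\rangle\ge t_0+\Delta$;*
- *NO: every pair has $\langle a_i,b_j\rangle\le t_0$.*

Rubinstein's reduction produces binary vectors whose Hamming distance gap is a constant fraction of the dimension. Mapping bits to signs and normalizing gives the form above. Padding the dimension to a square keeps the coordinates rational.

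**Theorem 2 (Nonnegative weights require nearly exhaustive work).** *Assume randomized SETH. Fix $\zeta\in[0,1)$ and $\beta\in(0,1)$, and let $K=\lfloor N^\zeta\rfloor$. There is a constant $\varepsilon>0$ for which no algorithm with total time $O(N(N/K)^{1-\beta})$ achieves the following with probability $2/3$ on all inputs: output, for every $i$, a nonnegative combination $m_i$ of $x_1,\dots,x_N$ with*

$$
F_i(m_i)\le\min_{|S|=K}F_i\Big(\frac1K\sum_{j\in S}x_j\Big)+\varepsilon .
$$

*This holds under Assumptions 1–2, with $d=O(\log N)$ and explicitly given losses $F_i(m)=\frac12\|m-c_i\|^2$. The weights need not be sparse or sum to one.*

*Proof.* Apply the Fact with $\beta'=\beta(1-\zeta)/2$. Put $\lambda=\Delta/4$ and $\varepsilon=\lambda^2/4$, and define

$$
c_i=\tfrac12(a_i,-t_0),\qquad y_j=\tfrac12(b_j,1).
$$

These vectors lie in the unit ball, and $\langle c_i,y_j\rangle=(\langle a_i,b_j\rangle-t_0)/4$.

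Split the indices $j$ into $O(K)$ batches of at most $\lfloor N/K\rfloor$ indices. For each batch, build an instance with the $N$ losses above. For every $j$ in the batch, give the model $\lambda y_j$ to $K$ distinct clients. Give the zero model to all remaining clients.

In the NO case, every nonnegative combination $m$ has $\langle c_i,m\rangle\le0$. Hence $F_i(m)\ge F_i(0)$ for every client in every instance.

In the YES case, let $(i,j)$ be a witnessing pair. In the instance containing $j$, some $K$-peer average equals $\lambda y_j$, and

$$
F_i(0)-F_i(\lambda y_j)=\lambda\langle c_i,y_j\rangle-\tfrac12\lambda^2\|y_j\|^2\ge\lambda^2/2 .
$$

A valid output therefore has $F_i(m_i)\le F_i(0)-\lambda^2/4$.

Evaluating the losses of the outputs thus separates the two cases. Take a majority over $O(\log N)$ runs for each batch, and answer YES if any batch does. The total time is

$$
\tilde O\big(KN(N/K)^{1-\beta}\big)=\tilde O\big(N^{2-\beta(1-\zeta)}\big),
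$$

which contradicts the Fact. □

The NO case uses nonnegativity. A model with a substantial negative inner product is useless to an averaging method, which must search past it. SignedPull subtracts that model and lowers its loss.

## B Overlay Primitives

**Lemma 7 (Routing [18]).** *Suppose each node of a hypercube with $Q$ nodes stores at most $L$ words and requests at most $L$ words by address. All requests can be served in $O(\log^2(QL))$ rounds, with $O(L\log^2(QL))$ traffic and work per node. Many requests may name the same word. Sorting the stored words has the same cost.*

*Proof.* On a hypercube with $Q'$ processors, bitonic sorting and the random-access-read algorithm of [18] take $O(\log^2Q')$ steps, with a constant number of words per processor. Round $L$ up to a power of two and let each node simulate $L$ processors. □

**Lemma 8 (Distributed multiplication; compare [6, 8]).** *Fix $\omega_0>\omega$. Two $n\times n$ matrices of integer words, spread evenly over a hypercube with $Q\le n^2$ nodes, can be multiplied in $\tilde O(1)$ rounds. Each node has traffic $\tilde O(n^2/Q^{2/\omega_0})$ and work $\tilde O(n^{\omega_0}/Q)$.*

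*Proof.* Choose a rational bilinear algorithm for $a\times a$ matrices with $b$ products, where $a^2<b\le a^{\omega_0}$. Let $k$ be least with $b^k\ge Q$. Since $a^{2k}\le b^k<bn^2$, padding $n$ to a power of $a$ that is at least $a^k$ changes it by a constant factor.

Unroll $k$ levels of the recursion. Level $t$ has $O(b^tn^2/a^{2t})$ entries, a bound that increases with $t$. In both encoding and decoding, each entry is a fixed linear combination of $O(1)$ entries of the adjacent level. Spread each level evenly and apply Lemma 7. The cost per node is $\tilde O((n/a^k)^2)$.

At the bottom, each node computes $O(1)$ products of order $n/a^k$, using $O((n/a^k)^{\omega_0})$ operations. Both bounds follow from $a^{k\omega_0}\ge b^k\ge Q$. The recursion has logarithmic depth and fixed rational coefficients, so clearing denominators adds only $O(\log n)$ bits to each entry. □
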